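\documentclass[11pt]{article}
\usepackage{fullpage,amsfonts,amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{On Fairness, Risk and Pool Hopping in Round Based Reward Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mining pool that divides a fixed reward among the shares of each round can be immune to pool hopping only if it shares no risk. We ask how close to immunity such a pool can come under the two fairness criteria of Can, Hougaard and Pourpouneh, and at what cost. Let $p$ be the probability that a share is a full solution, $G$ the relative gain of a small hopping miner, and $V$ the variance of a loyal miner's income per round relative to solo mining. Under absolute fairness, the least possible $G$ tends to an explicit constant, about $20.0\%$, as $p\to0$. Every relative fair scheme satisfies $(G+p)V\ge p/4$, every scheme satisfies $(G+p)V\ge 2p/9$, and both constants are sharp. The schemes of least risk for given expected share values are exactly those satisfying a constrained version of absolute redistribution. Finally, for a single scheme that is not tuned to $p$ and whose risk vanishes as $p\to0$, the sharp asymptotic constants are larger by a factor of about $1.34$. In that setting an optimal relative fair scheme gives the last of $n$ shares the fraction $n^{-a}$, where $a\approx0.297$ solves a digamma equation.
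\end{abstract}

\noindent\textit{Keywords:} Mining pools, pool hopping, fairness, risk sharing, constrained equal losses.

\noindent\textit{JEL Classification:} D63, D81, D47, L86.

\section{Introduction}

Miners join pools to make their income less variable. A pool can offer this service only by paying for work that did not produce a block, and the way it does so determines when it is profitable to work for the pool. A reward sharing scheme therefore has to be judged on three counts: whether it treats submitted work fairly, how much risk it removes, and how much it concedes to miners who time their participation. This paper studies how the first of these constrains the other two.

\subsection{Rounds and Pool Hopping}

Members of a pool prove their effort by submitting \emph{shares}. Occasionally a share is a full solution, which earns the pool a reward and closes a \emph{round}. The simplest pools settle their accounts at that moment, dividing a fixed amount among the shares of the round. The manager then bears no risk, and no claims are carried forward.

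\citet{can} study such pools axiomatically. They ask what should happen to existing awards when a round is extended by one share. Under \emph{absolute redistribution} all awards fall by a common amount, and under \emph{relative redistribution} they fall by a common factor. Each axiom leads to a large class of schemes, and both classes contain the proportional scheme.

The proportional scheme is open to \emph{pool hopping}. A small miner who works for the pool only while the round is young earns about $28\%$ more than the value of his work \citep{raulo,rosenfeld}. The problem cannot be removed within this format. By the hopping immunity theorem of \citet{rosenfeld}, the only hopping-proof way to divide a fixed reward within a round is to give all of it to the last share, which amounts to solo mining. That theorem does not say how small the hopper's gain can be in a pool that does share risk, or whether fairness stands in the way.

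\subsection{Our contribution}

We answer these questions for schemes that divide a fixed reward within each round according to the order of the shares. Throughout, each share is a full solution with a constant probability $p$, shares are reported immediately, and the hopper is small. We write $G$ for his relative gain, the \emph{hopping premium}, and $V$ for a loyal miner's variance relative to solo mining, the \emph{risk}.

First, absolute fairness leaves a large premium whatever risk one accepts. As $p\to0$, the least premium of an absolute fair scheme tends to a constant $\gamma\approx0.200$ (Theorem~\ref{thm:abs}).

Second, a small change to this axiom turns it into the condition for efficiency. Let all awards fall by a common amount, except that they stop at zero. A scheme has this property if and only if it has the least risk among all schemes with the same expected share values (Theorem~\ref{thm:eff}).

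Third, we find the sharp form of the hopping immunity theorem (Theorem~\ref{thm:trade}). For every $p$,
\[
(G+p)V\ge \tfrac29\,p\quad\text{for all schemes},\qquad (G+p)V\ge\tfrac14\,p\quad\text{for relative fair schemes}.
\]
If the tolerated premium $\eta$ is small but much larger than $p$, the least risk exceeds that of the proportional scheme by asymptotically $2p/(9\eta)$ and $p/(4\eta)$, respectively. Relative fairness thus costs only a factor $9/8$ in excess risk. In the same regime the optimal relative fair scheme has half the excess risk of exponential scoring.

Fourth, these optimal schemes are tuned to $p$, whereas the schemes of \citet{can} make no reference to it. For one fixed scheme whose risk vanishes as $p\to0$, the least value of $\limsup_{p\to0} GV/p$ is $2/9$, or $1/4$ under relative fairness, times $2(a/e)^a\Gamma(1-a)\approx1.34$. Here $a\approx0.297$ solves $\log a=\psi(1-a)$, with $\psi$ the digamma function. Every scheme that is optimal in this sense has risk $p^{a+o(1)}$ (Theorem~\ref{thm:free}).

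\subsection{Related Literature}

Besides \citet{can}, the closest work is \citet{rosenfeld}. He proves the hopping immunity theorem and observes that faster decay of exponential scores reduces hopping but raises variance. \citet{doger} compute hopping revenues under the proportional scheme and under exponential scores, for miners of any size, and weigh hopping against block withholding. These calculations concern particular schemes. We treat only small hoppers, but optimize over all schemes in the format and over each fairness class. We know of no earlier bounds of this kind. \citet{belotti} study hopping empirically, and \citet{schrijvers} study the separate problem of delayed reporting.

Exact immunity is possible outside the format, with a variable fee or with payments across rounds as in pay-per-last-$N$-shares \citep{rosenfeld,lazos}. \citet{fisch} and \citet{roughgarden} study utility and variance optimality without the restriction to single rounds. Rosenfeld also trades variance against payment delay for schemes that pay across rounds, and to our recollection linearly decaying weights already appear in that discussion.

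Several of our tools are borrowed. The new axiom applies the constrained equal losses rule for claims problems \citep{aumann}. The form of the optimum in Theorem~\ref{thm:eff} is familiar from quadratically regularized optimal transport \citep{blondel,lorenz}; our point is that in a mining pool it coincides with a fairness axiom. The extremal property of the triangular density behind the constant $2/9$ is a classical moment-entropy inequality \citep[see][]{lutwak}. We prove the versions that we need.

Section~\ref{sec:model} defines the premium and the risk, and Section~\ref{sec:axioms} states the axioms. The results are in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} concludes. The appendices contain the longer proofs and a comparison with known schemes.

\section{Model and notation}\label{sec:model}

\citet{can} impose four basic axioms: round based rewards, fixed total reward, budget limit and ordinality. By their Lemmas 1 and 2, every round then pays the same total, and the award of a share depends only on its rank and on the length of its round. We normalize the total to $1$ and start from this description.

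\begin{definition}
A \emph{scheme} is an array $\alpha(j,n)\ge0$, $1\le j\le n$, with $\sum_{j=1}^n\alpha(j,n)=1$ for every $n$. The entry $\alpha(j,n)$ is the award of the $j$th share in a round of length $n$.
\end{definition}

Each share is a full solution with probability $p\in(0,1)$, independently of the others, so that $1/p$ is the difficulty. Put $q=1-p$ and $\lambda=-\log q$. The length $N$ of a round has distribution $\pi_n=\PP(N=n)=pq^{n-1}$. The \emph{value} of the $j$th share is its expected award, given that the round reaches it:
\[
v_j=\sum_{n\ge j}pq^{n-j}\alpha(j,n).
\]

Suppose that the pool receives shares at a constant rate. In the long run, the next share has rank $j$ for a fraction $\pi_j$ of the time. Consider a miner of negligible size who observes this rank and can earn the fair rate $p$ per share elsewhere. He does best by working for the pool exactly when $v_j>p$.

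\begin{definition}
The \emph{hopping premium} and the \emph{risk} of a scheme are
\[
G_p(\alpha)=\sum_{j\ge1}\pi_j\Big(\frac{v_j}{p}-1\Big)^+,\qquad
V_p(\alpha)=\sum_{n\ge1}\pi_nQ_n,\quad\text{where } Q_n=\sum_{j=1}^n\alpha(j,n)^2 .
\]
\end{definition}

We omit $p$ and $\alpha$ when they are clear. The premium is the hopper's relative gain. To interpret the risk, consider a loyal miner who finds each share independently with probability $x$. His income in a round has mean $x$ and variance $x(1-x)V$. Note that $1/n\le Q_n\le1$.

\begin{example}
The \emph{solo} scheme, $\alpha(n,n)=1$, has $G=0$ and $V=1$. The \emph{proportional} scheme, $\alpha(j,n)=1/n$, has the least risk of all schemes, namely
\[
V^{0}_p=\E[1/N]=\frac pq\log\frac1p .
\]
Its premium tends to about $0.2815$ as $p\to0$ \citep{raulo,rosenfeld}. We call $V_p-V_p^0$ the \emph{excess risk} of a scheme.
\end{example}

It is useful to read a scheme as a lottery. Let $J\le N$ be a random rank with $\PP(J=j\mid N=n)=\alpha(j,n)$. Write $d(X,Y)$ for the total variation distance between the laws of $X$ and $Y$, and put
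\[
F_t=\PP(J\le t<N),\qquad t=0,1,2,\dots
\]

\begin{lemma}\label{lem:tv}
For every scheme, $G=d(J,N)=\sum_{t\ge1}(F_t-F_{t-1})^+$, and $F_t\le G$ for all $t$.
\end{lemma}
\begin{proof}
We have $\PP(J=j)=q^{j-1}v_j$, so $G=\sum_j(\PP(J=j)-\pi_j)^+=d(J,N)$. The other claims follow from $F_t=\PP(J\le t)-\PP(N\le t)$.
\end{proof}

\section{Axioms}\label{sec:axioms}

Theorems 1 and 2 of \citet{can} associate a class of schemes with each redistribution axiom. We take their formulas as definitions. In both, $\eps_n\in[0,1]$ is the award of the last share in a round of length $n$, and $\eps_1=1$.

\medskip
$\bullet$ \textbf{Absolute fairness:} For some sequence with $\eps_j\ge\sum_{i>j}\eps_i/(i-1)$ for all $j$,
\begin{equation}\label{eq:abs}
\alpha(j,n)=\eps_j-\sum_{i=j+1}^n\frac{\eps_i}{i-1}.
\end{equation}

$\bullet$ \textbf{Relative fairness:} For some sequence $(\eps_n)$,
\begin{equation}\label{eq:rel}
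\alpha(j,n)=\eps_j\prod_{i=j+1}^n(1-\eps_i).
\end{equation}

Under absolute fairness, the common deduction is limited by the smallest existing award. Once some award is zero, no later share can be paid. The next axiom removes this limitation by asking each share to give up the common amount or all that it has, whichever is less.

\medskip
$\bullet$ \textbf{Constrained absolute redistribution:} For every $n$ there is $\delta_n\ge0$ such that
\[
\alpha(j,n+1)=\big(\alpha(j,n)-\delta_n\big)^+\quad\text{for all } j\le n.
\]

\begin{example}
A deduction of $\frac16$ turns the awards $(\frac16,\frac26,\frac36)$ into $(0,\frac16,\frac26,\frac36)$. Absolute fairness now forces all further shares to receive nothing. The constrained axiom also allows the continuation $(0,0,\frac16,\frac26,\frac36)$, and so on.
\end{example}

Absolute fair schemes have a simple description as lotteries: a favored rank is drawn in advance, and it wins if the round reaches it.

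\begin{lemma}\label{lem:lottery}
A scheme is absolute fair if and only if it arises as follows from some $K\in\{1,2,\dots,\infty\}$ independent of $N$. If $K\le N$, then $J=K$. Otherwise $J$ is uniform on $\{1,\dots,N\}$.
\end{lemma}
\begin{proof}
Given \eqref{eq:abs}, put $u_n=\sum_{i>n}\eps_i/(i-1)\ge 0$ and $w_j=\eps_j-u_j\ge0$. Then $\alpha(j,n)=w_j+u_n$, and summing over $j$ gives $nu_n=1-\sum_{j\le n}w_j$. So we can take $\PP(K=j)=w_j$. Conversely, given $K$, put $w_j=\PP(K=j)$, $u_n=\PP(K>n)/n$ and $\eps_n=w_n+u_n$. Then $u_{n-1}-u_n=\eps_n/(n-1)$ and $u_n\to0$, which gives \eqref{eq:abs} and the condition on $(\eps_n)$.
\end{proof}

\section{Hopping in fair reward sharing schemes}\label{sec:results}

\subsection{Absolute Fairness}

Define
\begin{equation}\label{eq:gamma}
\gamma=\max_{0<s<T}\frac{\log(T/s)}{D(s,T)},\qquad D(s,T)=\frac{e^s}{s}+\int_s^T\frac{e^x}{x}\,dx .
\end{equation}
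Numerically $\gamma\approx0.2000$, with $s\approx0.259$ and $T\approx1.609$.

\begin{theorem}\label{thm:abs}
The infimum of $G_p(\alpha)$ over all absolute fair schemes tends to $\gamma$ as $p\to0$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:abs}.
\end{proof}

Thus absolute fairness allows some improvement on the proportional scheme, but the premium cannot be made small. In the limit, the optimal scheme that we construct overpays the first $s/p$ ranks, pays the fair rate up to rank $T/p$, and pays nothing afterwards.

\subsection{Constrained Absolute Fairness}

Two schemes with the same values $(v_j)$ offer the same incentives to hop. Among such schemes, the constrained axiom selects the one with least risk.

\begin{theorem}\label{thm:eff}
Fix $p\in(0,1)$. A scheme has the least risk among all schemes with the same values $(v_j)_{j\ge1}$ if and only if it satisfies constrained absolute redistribution. Every scheme has the same values as exactly one scheme satisfying this axiom.
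\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:eff}.
\end{proof}

The axiom does not mention $p$. Hence a scheme that is efficient in this sense at one difficulty is efficient at all of them.

\begin{corollary}\label{cor:eff}
For every $p\in(0,1)$ and $\eta\ge0$, exactly one scheme minimizes $V_p$ subject to $G_p\le\eta$. It satisfies constrained absolute redistribution.
\end{corollary}
\begin{proof}
The schemes form a convex set, compact under entrywise convergence. On this set $G=\sum_j(\pi_j-\PP(J=j))^+$ is continuous and convex, and $V$ is continuous and strictly convex. The solo scheme is feasible, so a unique minimizer exists. As $G$ depends only on the values, Theorem~\ref{thm:eff} applies to it.
\end{proof}

\subsection{Relative Fairness and the trade-off between hopping and risk}

We treat two classes together, each with its own constant $c$:
\begin{equation}\label{eq:classes}
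\mathcal C=\{\text{all schemes}\},\ c=\tfrac29;\qquad\text{or}\qquad
\mathcal C=\{\text{relative fair schemes}\},\ c=\tfrac14 .
\end{equation}

\begin{theorem}\label{thm:trade}
Let $(\mathcal C,c)$ be either pair in \eqref{eq:classes}.
\begin{enumerate}
\item[(i)] For every $p\in(0,1)$ and $\alpha\in\mathcal C$, we have $(G_p(\alpha)+p)\,V_p(\alpha)\ge cp$.
\item[(ii)] As $\eta\to0$ and $p/\eta\to0$,
\[
\inf\{V_p(\alpha):\alpha\in\mathcal C,\ G_p(\alpha)\le\eta\}=V_p^0+(c+o(1))\frac p\eta .
\]
In the relative fair class, the right side is attained by
\begin{equation}\label{eq:opt}
\eps_n=\max\Big\{\frac1n,\ \frac{\pi_n}{\pi_n+\eta},\ p\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:trade}.
\end{proof}

Taking $p=\eta^2$ in (ii) shows that neither constant in (i) can be increased. By Corollary~\ref{cor:eff}, $2/9$ is also the sharp constant under constrained absolute redistribution.

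The scheme \eqref{eq:opt} is proportional in short rounds. In a round of typical length $n$, it spreads the reward over roughly the last $\eta/\pi_n$ shares. This window widens as the round goes on, because long rounds are rare and so contribute little to the premium. Exponential scoring keeps the window constant, and its constant is $1/2$ in place of $1/4$ (Appendix~\ref{app:known}).

\subsection{Schemes that do not depend on the difficulty}

We now fix a single scheme and let $p$ tend to zero. Let $\psi=\Gamma'/\Gamma$. The function $\log x-\psi(1-x)$ increases from $-\infty$ to $\infty$ on $(0,1)$. Let $a$ be its zero, and put
\[
\kappa=2\,(a/e)^a\,\Gamma(1-a).
\]
Numerically, $a\approx0.2974$ and $\kappa\approx1.340$.

\begin{theorem}\label{thm:free}
Let $(\mathcal C,c)$ be either pair in \eqref{eq:classes}. Every fixed $\alpha\in\mathcal C$ with $V_p(\alpha)\to0$ as $p\to0$ satisfies
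\[
\limsup_{p\to0}\frac{G_p(\alpha)V_p(\alpha)}{p}\ \ge\ \kappa c .
\]
If equality holds, then $V_p(\alpha)=p^{a+o(1)}$ and $G_p(\alpha)=p^{1-a+o(1)}$. Equality is attained in both classes, and in the relative fair class it is attained by $\eps_n=n^{-a}$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:free}.
\end{proof}

The assumption $V_p\to0$ excludes schemes such as the solo scheme. The relative fair family $\eps_n=n^{-b}$ runs from the solo scheme at $b=0$ to the proportional scheme at $b=1$. By the criterion of the theorem, its member $b=a$ is optimal in the whole relative fair class.

\section{Conclusion}\label{sec:conclusion}

The two redistribution axioms look alike, but they have very different consequences for hopping. At high difficulty, absolute fairness concedes a premium of about one fifth. Relative fairness permits small premia, at an excess risk that is asymptotically $9/8$ of the optimum. The optimum itself satisfies absolute redistribution once deductions are allowed to stop at zero. Table~\ref{tab} in Appendix~\ref{app:known} collects the constants.

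Our results do not cover the withholding of solutions, for which heavy weights on recent shares carry an additional cost \citep{doger}. It would be interesting to know the optimal scheme when both deviations are available.

\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:abs}}\label{app:abs}

Since $(e^x/x)'\le e^x/x$, we have $D(s,T)\ge M:=\max\{1/s,e^T/T\}$. Also $T\le e^T/T$, so the ratio in \eqref{eq:gamma} is at most $2(\log M)/M$. It therefore tends to zero as $s\to0$ or $T\to\infty$, and it vanishes for $s=T$. Hence the maximum is attained at an interior point $(s,T)$, which we fix. This point maximizes $\log(T/s)-\gamma D(s,T)$, with value zero. The two first order conditions and the value give
\begin{equation}\label{eq:foc}
\gamma e^T=1,\qquad \gamma e^s=s,\qquad \int_s^T\frac{1-\gamma e^x}{x}\,dx=1 .
\end{equation}
In particular $s<1$. Let $Y$ be exponential with mean $1$, and realize $N$ as $\lceil Y/\lambda\rceil$.

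\medskip\noindent\textbf{Lower bound.} Put $C=1/D(s,T)$ and define a nonincreasing function with values in $[0,1]$ by
\[
\varphi(y)=1\ \text{ on }[0,s],\qquad \varphi(y)=C\int_y^T\frac{e^x}{x}\,dx\ \text{ on }(s,T],\qquad\varphi(y)=0\ \text{ for }y>T.
\]
It drops by $Ce^s/s$ at $s$, so integration by parts gives
\[
\E\varphi(Y)=1-C/s-C\log(T/s)=1-C/s-\gamma .
\]
Let $g(y)=y^{-1}\int_0^y\varphi$. This function is Lipschitz with constant $1/s$. On $(s,T]$ we have $g(y)=\varphi(y)+Ce^y/y$, because $y\varphi(y)+Ce^y$ has derivative $\varphi$ and right limit $s$ at $s$. Consider
\[
H(z)=e^{-z}\varphi(z)+\int_0^ze^{-y}g(y)\,dy,\qquad 0\le z\le\infty .
\]
On $[0,s]$ we have $H=1$. On $(s,T]$ we have $H'=e^{-z}(\varphi'-\varphi+g)=0$ and $H=1-C/s$. After $T$ the function $H$ is nondecreasing. Thus $H(z)\ge\E\varphi(Y)+\gamma$ for all $z$.

Take an absolute fair scheme, with $K$ as in Lemma~\ref{lem:lottery}, and put $\varphi_j=\varphi(\lambda(j-1))$. Condition on $K$ and let $z=\lambda(K-1)$. If $Y>z$, then $N\ge K$ and $\varphi_J=\varphi(z)$. If $Y\le z$, the mean of $\varphi_J$ given $Y$ is
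\[
\frac1N\sum_{j=1}^N\varphi_j\ge g(\lambda N)\ge g(Y)-\lambda/s .
\]
Hence $\E[\varphi_J\mid K]\ge H(z)-\lambda/s$. On the other hand, $\E\varphi_N=p+q\,\E\varphi(\lambda N)\le p+\E\varphi(Y)$. By Lemma~\ref{lem:tv},
\[
G\ge\E\varphi_J-\E\varphi_N\ge\gamma-p-\lambda/s .
\]

\noindent\textbf{Upper bound.} Let $w(t)=\int_s^t(1-\gamma e^x)x^{-1}dx$ on $[s,T]$, and $w=0$ elsewhere. By \eqref{eq:foc}, $w\ge0$ and $w(T)=1$. Put $h(t)=1-\int_0^tw$. Integration by parts gives
\[
h(t)=1+t-\gamma e^t-t\,w(t)\qquad(s\le t\le T).
\]
So $h(T)=0$, and $w$ is a probability density. Let $X$ have density $w$ and let $U$ be uniform on $(0,1)$, with $X,U,Y$ independent. Put $Z=X$ if $X\le Y$, and $Z=UY$ otherwise. The density of $Z$ is
\[
f(t)=w(t)e^{-t}+\int_t^\infty e^{-y}\frac{h(y)}{y}\,dy .
\]
On $[s,T]$, the function $(1-w(t))e^{-t}$ has derivative $-e^{-t}h(t)/t$ and vanishes at $T$. Hence $f(t)=e^{-t}$ there. For $t<s$ we get $f(t)=e^{-s}+\int_t^se^{-y}y^{-1}dy\ge e^{-t}$, as $s<1$. For $t>T$ we have $f(t)=0$. Therefore $d(Z,Y)=e^{-T}=\gamma$.

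Now use the absolute fair scheme with $K=\lceil X/\lambda\rceil$, and condition on $(X,Y)$. If $K<N$, then $J=\lceil Z/\lambda\rceil$. If $K>N$, then $J$ is uniform on $\{1,\dots,N\}$, while $\lceil Z/\lambda\rceil$ takes each value $1,\dots,N-1$ with probability $\lambda/Y\ge1/N$. In that case the two conditional laws are within distance $1/N$. Finally, $\PP(K=N)\le p$. Rounding does not increase total variation distance, so
\[
G\le d(J,\lceil Z/\lambda\rceil)+d(Z,Y)\le p+\E[1/N]+\gamma=\gamma+o(1).\qquad\qed
\]

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

Two schemes have the same values exactly when they give $J$ the same law.

\medskip\noindent\textbf{If part.} Let $\alpha$ satisfy the axiom. We may assume $\delta_n\le1$. Put $y_n=\delta_1+\dots+\delta_{n-1}$ and $x_j=\alpha(j,j)+y_j$. By induction on $n$, $\alpha(j,n)=(x_j-y_n)^+$. Let $\beta$ have the same values as $\alpha$, and put $\sigma=\beta-\alpha$. Where $\alpha(j,n)=0$ we have $\sigma(j,n)\ge0$, so in all cases
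\[
\alpha(j,n)\sigma(j,n)\ge(x_j-y_n)\sigma(j,n).
\]
Moreover $\sum_j\sigma(j,n)=0$ for each $n$, and $\sum_n\pi_n\sigma(j,n)=0$ for each $j$. Hence $\sum_{j\le n}\pi_n(x_j-y_n)\sigma(j,n)=0$, where the double sum converges absolutely because $0\le x_j,y_n\le n$. Expanding the squares gives
\begin{equation}\label{eq:pyth}
V(\beta)\ge V(\alpha)+\sum_{n}\pi_n\sum_{j\le n}\sigma(j,n)^2 .
\end{equation}

\noindent\textbf{Only if part.} Let $\alpha$ have the least risk for its values. Fix $n$ and write $\Delta_j=\alpha(j,n)-\alpha(j,n+1)$ for $j\le n$. Let
\[
A=\{i\le n:\alpha(i,n)>0\},\qquad B=\{j\le n:\alpha(j,n+1)>0\}.
\]
Take distinct $i\in A$ and $j\in B$, and a small $t>0$. In rounds of length $n$, move $t/\pi_n$ from share $i$ to share $j$. In rounds of length $n+1$, move $t/\pi_{n+1}$ from $j$ to $i$. The law of $J$ is unchanged, and the risk changes by $2t(\Delta_j-\Delta_i)+O(t^2)$. So $\Delta_j\ge\Delta_i$ for all $i\in A$ and $j\in B$.

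Let $\delta=\max_{i\in A}\Delta_i$. We have $\sum_{i\le n}\Delta_i=\alpha(n+1,n+1)\ge0$ and $\Delta_i\le0$ outside $A$, so $\delta\ge0$. If $j\in B$, then $\Delta_j\ge\delta\ge0$, which forces $j\in A$ and thus $\Delta_j=\delta$. If $j\notin B$, then either $\alpha(j,n)=0$, or $j\in A$ and $\alpha(j,n)=\Delta_j\le\delta$. In every case $\alpha(j,n+1)=(\alpha(j,n)-\delta)^+$.

\medskip
Finally, $V$ and each $v_j$ are continuous on the compact set of schemes. So any attainable values are attained by a scheme of least risk, and \eqref{eq:pyth} shows that it is unique.\qed

\section{Proof of Theorem~\ref{thm:trade}}\label{app:trade}

Write $A(t,n)=\PP(J\le t\mid N=n)$, which is zero for $t\le0$. Then $F_t=\sum_{n>t}\pi_nA(t,n)$. We will use
\[
\Pi:=\sum_n\pi_n^2=\frac{p}{2-p}\ge\frac p2 .
\]

\subsection{Part (i) for all schemes}

Let $f$ be a density on $[0,\infty)$ with mean $\mu$. Put $M=3\mu$ and $k(x)=\frac2M(1-x/M)^+$. Then
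\[
\int f^2\ge2\int fk-\int k^2\ge\frac4M\Big(1-\frac\mu M\Big)-\frac4{3M}=\frac4{9\mu}.
\]
Apply this to the density of $n-J+U$ given $N=n$, where $U$ is independent and uniform on $(0,1)$. With $\ell_n=\E[n-J\mid N=n]=\sum_{t<n}A(t,n)$, we obtain $Q_n\ge\frac49(\ell_n+\frac12)^{-1}$. By Lemma~\ref{lem:tv} and the monotonicity of $\pi_t$,
\[
G\,\Pi\ge\sum_{t\ge1}\pi_t^2F_t=\sum_n\pi_n\sum_{1\le t<n}\pi_t^2A(t,n)\ge\sum_n\pi_n^3\ell_n .
\]
Since $\sum_n\pi_n^3\le p\,\Pi$, the Cauchy--Schwarz inequality gives
\[
\Pi^2\le\sum_n\pi_n^3\big(\ell_n+\tfrac12\big)\sum_n\frac{\pi_n}{\ell_n+\frac12}\le\Big(G+\frac p2\Big)\Pi\cdot\frac94V .
\]
Hence $(G+p)V\ge\frac49\Pi\ge\frac29p$.

\subsection{Part (i) for relative fair schemes}

By \eqref{eq:rel}, $A(j,n)=\prod_{i=j+1}^n(1-\eps_i)$ and $\alpha(j,n)=\eps_jA(j,n)$ for $1\le j\le n$. With $Q_0=1$, it follows that
\begin{equation}\label{eq:rec}
\PP(J=n)=\eps_n(\pi_n+F_n)\le\eps_n(p+G),\qquad Q_n=(1-\eps_n)^2Q_{n-1}+\eps_n^2 .
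\end{equation}

\begin{lemma}\label{lem:step}
For a relative fair scheme and all $n\ge1$, $\ 2\eps_n\le4Q_n+\log(Q_n/Q_{n-1})$.
\end{lemma}
\begin{proof}
Write $\eps=\eps_n$, $P=Q_{n-1}\in(0,1]$, $Q=Q_n$, $z=2-\eps$ and $y=2\eps-4Q$. We must show that $P/Q\le e^{-y}$.

\textbf{Case 1:} $Q\ge z^{-2}$. Minimizing $(1-\eps)^2P+\eps^2$ over $\eps$ gives $Q\ge P/(1+P)$, so $P/Q\le2$. By the inequality of arithmetic and geometric means, $-y\ge4z^{-2}+z+z-4\ge3\cdot4^{1/3}-4>\log2$.

\textbf{Case 2:} $Q<z^{-2}$. Then $\eps<1$, and $y^2/(4Q)+\eps^2\ge|y|\eps/\sqrt Q\ge-y\eps z$. Therefore
\[
(1-\eps)^2\frac PQ=1-\frac{\eps^2}{Q}=(1-\eps)^2-y-\Big(\frac{y^2}{4Q}+\eps^2\Big)\le(1-\eps)^2(1-y),
\]
so $P/Q\le1-y\le e^{-y}$.
\end{proof}

We have $\sum_n\pi_n\log(Q_n/Q_{n-1})=\sum_n(\pi_n-\pi_{n+1})\log Q_n\le0$. Lemma~\ref{lem:step}, \eqref{eq:rec} and $J\le N$ now give
\[
4V\ge2\sum_n\pi_n\eps_n\ge\frac{2\,\E\pi_J}{G+p}\ge\frac{2\,\E\pi_N}{G+p}=\frac{2\Pi}{G+p}\ge\frac p{G+p}.
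\]

\subsection{The lower bound in part (ii)}

\begin{lemma}\label{lem:local}
Fix $0<s<s'$. As $\eta\to0$ and $p/\eta\to0$, uniformly over $\alpha\in\mathcal C$ with $G_p(\alpha)\le\eta$,
\[
\sum_{s/p<n\le s'/p}Q_n\ge(2c-o(1))\,\frac{(s'-s)e^{-s'}}{\eta}.
\]
\end{lemma}
\begin{proof}
Let $I$ be the range of summation and $S$ the sum. Note that $|I|\sim(s'-s)/p$.

\textbf{All schemes.} Put $\Lambda=\eta/\pi_{\max I}\sim\eta e^{s'}/p$ and $M=\lceil3\Lambda\rceil$. Then $M\to\infty$ and $M=o(|I|)$. Since $F_t\le\eta$, we have $\sum_{n\in I,\,n>t}A(t,n)\le\Lambda$ for every $t$. Let $k_i=2(M-i)^+/M^2$ for $i\ge0$, so that $\sum_ik_i^2\sim4/(3M)$. As $\E[\min\{n-J,M\}\mid N=n]=\sum_{t=n-M}^{n-1}A(t,n)$,
\[
Q_n\ge2\sum_j\alpha(j,n)k_{n-j}-\sum_ik_i^2=\frac{8+o(1)}{3M}-\frac4{M^2}\sum_{t=n-M}^{n-1}A(t,n).
\]
Sum over $n\in I$. At most $|I|+M$ values of $t$ occur, so
\[
S\ge\frac{(8+o(1))|I|}{3M}-\frac{4(|I|+M)\Lambda}{M^2}=\Big(\frac49+o(1)\Big)\frac{|I|}{\Lambda}.
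\]

\textbf{Relative fair schemes.} Fix $s''\in(s,s')$ and let $n_0=\min I$. By averaging, some $n_1\in(s''/p,s'/p]$ has $Q_{n_1}=O(pS)$. Since $Q_{n_0}\ge1/n_0$, we get $Q_{n_1}/Q_{n_0}=O(S)$. Sum Lemma~\ref{lem:step} over $n_0<n\le n_1$, and use \eqref{eq:rec} and $d(J,N)\le\eta$:
\[
4S+\log S+O(1)\ge\frac{2\,\PP(n_0<J\le n_1)}{p+\eta}\ge\frac{2(e^{-s}-e^{-s''})-o(1)}{\eta}.
\]
Thus $S\to\infty$, and the left side is $(4+o(1))S$. Let $s''\uparrow s'$ and use $e^{-s}-e^{-s'}\ge(s'-s)e^{-s'}$.
\end{proof}

Every term of $V-V^0_p=\sum_n\pi_n(Q_n-1/n)$ is nonnegative. Fix $0<s_0<\dots<s_L$ and keep only the terms with $s_0/p<n\le s_L/p$. Over this range $\sum\pi_n/n=O(p)$. Applying Lemma~\ref{lem:local} to each subinterval gives
\[
V-V_p^0\ge(2c-o(1))\frac p\eta\sum_{i=1}^L(s_i-s_{i-1})e^{-2s_i}.
\]
The sum can be made arbitrarily close to $\int_0^\infty e^{-2s}ds=\frac12$, which proves the lower bound.

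\subsection{The upper bound in part (ii) for relative fair schemes}

Call a sequence or function \emph{unimodal} if it is nondecreasing up to some point and nonincreasing from that point on.

\begin{lemma}\label{lem:relup}
Consider a relative fair scheme with all $\eps_n>0$, and put $b_n=\pi_n(1/\eps_n-1)$.
\begin{enumerate}
\item[(a)] If $(b_n)$ is unimodal, then $G=\max_tF_t\le\max_nb_n$.
\item[(b)] If $0\le1/\eps_{n+1}-1/\eps_n\le1$ for all $n$, then $Q_n\le\eps_n$, and for $1\le k<n$,
\[
Q_n\le e^{-2k\eps_n}\eps_{n-k}+\frac{\eps_{n-k}^2}{\eps_n(2-\eps_n)} .
\]
In particular, $Q_n\le(\frac12+o(1))\eps_n$ when $\eps_n\to0$, $k\eps_n\to\infty$ and $\eps_{n-k}/\eps_n\to1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) From \eqref{eq:rec} and $F_n-F_{n-1}=\PP(J=n)-\pi_n$ we get
\[
F_{n-1}=(1-\eps_n)F_n+\eps_nb_n .
\]
Since $F_n\to0$, this implies $F_n\le\sup_{i>n}b_i$. Hence $F_n\le b_n$ from the peak of $(b_n)$ onwards. Let $t$ be the largest $n\ge1$ with $F_n>b_n$, or $t=0$ if there is none. For $n>t$ we have $F_{n-1}\ge F_n$. For $n\le t$, the sequence $(b_n)$ is nondecreasing, so backward induction gives $F_n\ge F_{n-1}\ge b_n$. Thus $(F_n)$ is unimodal with $F_0=0$, and Lemma~\ref{lem:tv} gives $G=F_t\le\max_nb_n$.

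(b) The assumption gives $\eps_{j+1}\ge\eps_j(1-\eps_{j+1})$, so $\alpha(j,n)$ is nondecreasing in $j$ and $Q_n\le\alpha(n,n)=\eps_n$. It also makes $(\eps_n)$ nonincreasing. Iterating \eqref{eq:rec} $k$ times gives
\[
Q_n\le(1-\eps_n)^{2k}Q_{n-k}+\eps_{n-k}^2\sum_{i\ge0}(1-\eps_n)^{2i},
\]
and the bound follows.
\end{proof}

For the scheme \eqref{eq:opt}, $b_n=\min\{(n-1)\pi_n,\eta,q^n\}$. This is a minimum of unimodal sequences, hence unimodal, so $G\le\eta$.

Next, $1/\eps_n=\min\{n,1+\eta/\pi_n,1/p\}$. If $1+\eta/\pi_n<1/p$, then $\eta/\pi_{n+1}-\eta/\pi_n=(p/q)\eta/\pi_n<1$. So the increments of $1/\eps_n$ lie in $[0,1]$, and part (b) applies. Fix $0<s<s'$ and let $k=\lceil\sqrt\eta/p\rceil$. Uniformly for $s/p<n\le s'/p$, we have $\eps_{n-k}\sim\eps_n\sim\pi_n/\eta\to0$ and $k\eps_n\to\infty$. Thus $Q_n\le(\frac12+o(1))\pi_n/\eta$ in this range. For the remaining $n$, use $Q_n-1/n\le\eps_n-1/n\le p/\eta+p$. As $\Pi\sim p/2$,
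\[
V-V_p^0\le\Big(\frac14+s+e^{-s'}+o(1)\Big)\frac p\eta .
\]
Letting $s\to0$ and $s'\to\infty$ completes this case.

\subsection{The upper bound in part (ii) for all schemes}

Let $m:[0,\infty)\to[0,\infty)$ be nondecreasing and $1$-Lipschitz, with $m(0)=0$ and $m(y)>0$ for $y>0$. Let $\xi$ have density $2(1-x)$ on $(0,1)$, and let $Y_n$ be independent of $\xi$ and uniform on $(n-1,n)$. The \emph{triangular scheme of width $m$} is
\[
\alpha(j,n)=\PP\big(\lceil Y_n-\xi\,m(Y_n)\rceil=j\big).
\]

\begin{lemma}\label{lem:tri}
The triangular scheme has $Q_n\le4/(3m(n-1))$ for $n\ge2$. If $m(y)e^{-\lambda y}$ is unimodal and $Y$ is exponential with rate $\lambda$, then
\[
G\le\frac\lambda3\max_y\,m(y)e^{-\lambda y}+\frac{\lambda^2}2\,\E\,m(Y)^2+p .
\]
\end{lemma}
\begin{proof}
Let $k_y$ be the density of $y-\xi m(y)$, so that $\int k_y^2=4/(3m(y))$. The award $\alpha(j,n)$ is the average of $k_y(z)$ over the unit square $(n-1,n)\times(j-1,j)$. Jensen's inequality gives the bound on $Q_n$.

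The variable $\lceil Y\rceil$ has the law of $N$. Given $\lceil Y\rceil=n$, the density of $Y$ on $(n-1,n)$ is at least $q$. Hence $d(Y,Y_N)\le p$, and $G\le p+d(Y-\xi m(Y),Y)$. Condition on $\xi$. The map $y\mapsto y-\xi m(y)$ is an increasing bi-Lipschitz bijection of $[0,\infty)$. By a change of variables, the conditional distance equals
\[
\int_0^\infty\lambda e^{-\lambda y}\Big(1-e^{\lambda\xi m}(1-\xi m')\Big)^+dy
\le\int_0^\infty\lambda e^{-\lambda y}\Big(\xi(m'-\lambda m)^++\lambda mm'\Big)dy,
\]
where we used $e^x\ge1+x$. By unimodality, the first term on the right integrates to $\xi\lambda\max_y m(y)e^{-\lambda y}$. Integration by parts turns the second into $\lambda^2\E m(Y)^2/2$. Averaging over $\xi$, which has mean $1/3$, completes the proof.
\end{proof}

Put $\eta'=\eta-3\eta^{3/2}-\eta^2-p$, so that $\eta'\sim\eta$, and take
\[
m(y)=\min\big\{y,\ 3\eta'e^{\lambda y}/\lambda,\ \sqrt\eta/\lambda\big\}.
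\]
Where the middle term is the minimum, its slope is at most $\sqrt\eta$, so $m$ is $1$-Lipschitz. The function $m(y)e^{-\lambda y}$ is unimodal with maximum at most $3\eta'/\lambda$. Since $\PP(3\eta e^{\lambda Y}>z)\le3\eta/z$,
\[
\lambda^2\,\E m(Y)^2\le\int_0^{\sqrt\eta}2z\cdot\frac{3\eta}{z}\,dz=6\eta^{3/2}.
\]
By Lemma~\ref{lem:tri}, the triangular scheme has premium at most $\eta-\eta^2$. Modify it to be proportional in rounds of length $n\le\eta^2/p$. These rounds have probability at most $\eta^2$, so the modified scheme has $G\le\eta$. Its excess risk is at most
\[
\frac43\sum_{n>\max\{1,\eta^2/p\}}\pi_n\Big(\frac1{n-1}+\frac{\lambda q^{n-1}}{3\eta'}+\frac\lambda{\sqrt\eta}\Big)
\le O\Big(p\log\frac1\eta\Big)+\frac{4\lambda}{9\eta'(2-p)}+O\Big(\frac p{\sqrt\eta}\Big).
\]
For the first term we split the sum at $n=1/p$. The right side is $(\frac29+o(1))p/\eta$.\qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

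\textbf{Lower bound.} Let $L$ be the limit superior in the theorem. We may assume that it is finite, and we fix $C>L$. For $x>1$ put
\[
f(x)=xV_{1/x}=\sum_n(1-1/x)^{n-1}Q_n .
\]
This function is nondecreasing, with $f(x)\ge\log x$ and $f(x)/x\to0$. For large $x$ we have $G_{1/x}\le C/f(x)$.

Fix $r>1$ and write $f_k=f(r^k)$. Apply Lemma~\ref{lem:local} with $p=r^{-k}$, $\eta=C/f_k$, $s=a/r$ and $s'=a$. As $k\to\infty$, it gives
\[
\sum_{ar^{k-1}<n\le ar^k}Q_n\ge(1-o(1))\,\frac{2c}{C}\,ae^{-a}(1-1/r)\,f_k .
\]
Fix an integer $I\ge1$. In the series for $f_k$, keep the blocks $ar^{k+i-1}<n\le ar^{k+i}$ with $|i|\le I$. On block $i$ we have $(1-r^{-k})^{n-1}\ge e^{-ar^i}-o(1)$. Therefore
\begin{equation}\label{eq:super}
\sum_{|i|\le I}\mu_i\frac{f_{k+i}}{f_k}\le1+o(1),\qquad\text{where }\ \mu_i=\frac{2c}C\,ae^{-a}(1-1/r)\,e^{-ar^i}.
\end{equation}
In particular the ratios $f_{k+1}/f_k\ge1$ are bounded.

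Let $b\in[0,1]$ be any limit point of $\log V_p/\log p$ as $p\to0$. Then $1-b$ is a limit point of $\log f(x)/\log x$. Since $f$ is monotone and the ratios are bounded, $f_m^{1/m}\to r^{1-b}$ along some sequence of integers $m$. Fix $k_0>I$. For each $i$, the product of $f_{k+i}/f_k$ over $k_0\le k<m$ telescopes to $f_m^{\,i}e^{O(1)}$. So the geometric mean of these ratios tends to $r^{i(1-b)}$ along the sequence, and their arithmetic mean is at least as large. Averaging \eqref{eq:super} over $k_0\le k<m$ and then letting $I\to\infty$ gives $\sum_{i\in\mathbb Z}\mu_ir^{i(1-b)}\le1$, that is,
\[
C\ge2c\,ae^{-a}\sum_{i\in\mathbb Z}(r^i-r^{i-1})\,e^{-ar^i}r^{-ib}.
\]
On each compact subinterval of $(0,\infty)$, this is a Riemann sum for the integral of $e^{-az}z^{-b}$. Let $r\downarrow1$ and $C\downarrow L$. The integral over $(0,\infty)$ diverges if $b=1$ and equals $a^{b-1}\Gamma(1-b)$ otherwise. Hence $b<1$ and
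\begin{equation}\label{eq:saddle}
L\ge2c\,e^{-a}a^b\,\Gamma(1-b).
\end{equation}
The logarithm of $a^b\Gamma(1-b)$ is strictly convex in $b$. Its derivative $\log a-\psi(1-b)$ vanishes at $b=a$, by the choice of $a$. So \eqref{eq:saddle} gives $L\ge\kappa c$, with strict inequality unless $b=a$.

\medskip\noindent\textbf{The case of equality.} If $L=\kappa c$, every limit point $b$ equals $a$, so $V_p=p^{a+o(1)}$. Also $G_pV_p/p$ is bounded for small $p$, and it is at least $c-V_p$ by Theorem~\ref{thm:trade}(i). Hence $G_p=p^{1-a+o(1)}$.

\medskip\noindent\textbf{Attainment.} We use $\max_yy^ae^{-\lambda y}=(a/e)^a\lambda^{-a}$ and $\sum_n\pi_nn^{-a}\sim\Gamma(1-a)p^a$. Any fixed number of round lengths contributes only $O(p)$ to the risk.

For the relative fair scheme $\eps_n=n^{-a}$, the sequence $b_n=\pi_n(n^a-1)$ starts at zero, is log-concave afterwards and tends to zero, so it is unimodal. Lemma~\ref{lem:relup}(a) gives $G_p\le(1+o(1))(a/e)^ap^{1-a}$. Lemma~\ref{lem:relup}(b) with $k=\lfloor n^{(1+a)/2}\rfloor$ gives $Q_n\le(\frac12+o(1))n^{-a}$, so $V_p\le(\frac12+o(1))\Gamma(1-a)p^a$. Thus $L\le\kappa/4$.

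In the class of all schemes, take the triangular scheme of width $m(y)=\min\{y,y^a\}$, which does not depend on $p$. The function $m(y)e^{-\lambda y}$ is unimodal for every $\lambda>0$, and $\lambda^2\E m(Y)^2=O(p^{2-2a})$. Lemma~\ref{lem:tri} gives $G_p\le(\frac13+o(1))(a/e)^ap^{1-a}$ and $V_p\le(\frac43+o(1))\Gamma(1-a)p^a$. Thus $L\le2\kappa/9$.\qed

\section{Known reward sharing schemes}\label{app:known}

$\bullet$ \textbf{$k$-pseudo proportional:} These are the schemes that \citet{can} obtain from both fairness axioms together. They are proportional in rounds shorter than $k$. In other rounds, share $k$ receives some fixed $\delta\in[0,1]$ and the first $k-1$ shares divide the rest equally.

None of them has a premium more than $p$ below that of the proportional scheme. Indeed, by Lemma~\ref{lem:relup}(a) the proportional premium equals its $F_t$ for some $t$. If $k\le t$, the $k$-pseudo proportional scheme has $F_t=\PP(N>t)$, the largest possible value. If $k>t$, then in every round it pays the ranks $\{1,\dots,t\}\cup\{k\}$ at least what the proportional scheme pays the ranks $\{1,\dots,t\}$. As $\pi_k\le p$, the claim follows from Lemma~\ref{lem:tv}.

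\medskip
$\bullet$ \textbf{Constrained geometric:} This scheme of \citet{can} is exponential scoring by rank: $\alpha(j,n)$ is proportional to $r^j$, with $r=e^x>1$. It is relative fair. Let $x\to0$ and $p/x\to0$, and put $t=\lceil(px)^{-1/2}\rceil$. Here $b_n=\pi_n(1-r^{1-n})/(r-1)$ is unimodal and at most $p/x$, while $F_t\ge(1-r^{-t})pq^t/(r-q)\sim p/x$. So $G\sim p/x$.

Moreover $Q_n=\tanh(x/2)\coth(nx/2)$. Hence $Q_n-1/n\le x/2$ for all $n$, and $Q_n-1/n\ge(1-o(1))x/2$ for $n>t$. Since $\PP(N>t)\to1$, the excess risk is asymptotic to $x/2$, that is, to $p/(2G)$.

\begin{table}[h]
\centering
\caption{Summary of the constants. The last two columns refer to the regimes of Theorem~\ref{thm:trade}(ii) and Theorem~\ref{thm:free}. Decimals are rounded.}\label{tab}
\medskip
\begin{tabular}{lccc}
\hline
Class & Infimal premium & Least excess risk, & Least $\limsup GV/p$\\
 & as $p\to0$ & in units of $p/\eta$ & for a fixed scheme\\
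\hline
$k$-pseudo proportional & $0.2815$ & infeasible & --\\
Absolute fair & $0.2000$ & infeasible & --\\
Constrained geometric & $0$ & $1/2$ & --\\
Relative fair & $0$ & $1/4$ & $0.335$\\
All schemes & $0$ & $2/9$ & $0.298$\\
\hline
\end{tabular}
\end{table}

\end{document}
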